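# A short convergence proof for MIDAS

Claude

*Autonomous unpublished manuscript*

**Abstract** MIDAS is a sampling algorithm, due to Philpott, Wahid and Bonnans, that approximates monotonic Bellman functions by step functions. We give a short, self-contained proof of its convergence theorem. The setting is a finite scenario tree with $T$ stages, compact state sets, and Bellman functions that are nondecreasing up to a tolerance $\varepsilon$. The approximations stop changing after finitely many iterations, and the resulting first-stage decisions are almost surely $2T\varepsilon$-optimal, provided that every node is almost surely sampled infinitely often and ties are broken consistently. The proof consists of one lemma and one chain of inequalities. An example shows that the convention on ties cannot be dropped in general, and we prove that it can be dropped under independent sampling.

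**Keywords** stochastic programming · approximate dynamic programming · sampling · convergence

## 1 Introduction

The scenario tree of a multistage stochastic program is usually too large for the program to be solved in one piece. Stochastic Dual Dynamic Programming (SDDP), introduced by Pereira and Pinto [7], instead follows sampled paths through the tree and improves approximations of the Bellman functions along them. Its almost-sure convergence was proved by Philpott and Guan [8] for linear problems and by Girardeau et al. [5] for convex ones.

Without convexity, cutting planes need not describe the Bellman functions. Zou et al. [12] recover convergence when the states are binary, while Ahmed et al. [1] and Zhang and Sun [11] use nonlinear Lipschitz cuts. Forcier and Leclère [4] analyze many such methods in a common framework. More recently Leclère [6] has bounded the expected number of iterations with a large optimality gap. His appendix also treats step functions, in a scheme where trial states are not moved to previously visited ones.

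Our subject is the Mixed Integer Dynamic Approximation Scheme (MIDAS) of Philpott, Wahid and Bonnans [9]. It uses step functions, and it replaces a trial state by a previously visited state whenever one lies within a distance $\delta$. The main result of [9], Theorem 5, makes three assertions about problems with approximately nondecreasing Bellman functions. The approximations eventually stop changing, the limiting policy collects nearly the optimal reward, and its first-stage decisions are $2T\varepsilon$-optimal.

The proof in [9] goes through an auxiliary algorithm that sweeps the whole tree. It bounds the approximations from below (Lemma 7) and sums stage errors to estimate the reward (Theorem 3). A separate argument bounds the approximations from above (Lemma 8) and compares decisions at the root (Theorem 4). These estimates, which involve four families of maximizers, are then transferred to the sampled algorithm.

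In this paper we work directly with the limit of the sampled algorithm. The main simplification is to bound the *reward of the policy* from above, rather than the approximations. This bound has nothing to do with cuts: each replacement of a state gains at most $\varepsilon$. It makes the first-stage estimate a consequence of the reward estimate, and both can be read from
$$
\text{optimal value}-T\varepsilon\;\le\;\text{computed value}\;\le\;\text{reward of the policy}\;\le\;\text{value of its first decisions}+T\varepsilon .
$$
Two short backward inductions suffice. We need no auxiliary algorithm, no stage errors, no monotonicity in the iteration count, and no maximizers other than the decisions of the policy.

The remaining ingredients are known. The estimate in our Lemma 1 is essentially [9, Lemma 7], and is proved afresh here. Waiting until no new cuts appear is the method of [8], also used in [9]. The comparison of a computed value with the reward of a greedy policy appears in [9, Theorem 3] and in the analysis of real-time dynamic programming [2,3,6].

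Section 2 describes the problem and the algorithm, and section 3 contains the proof. Section 4 examines ties in the forward pass, and section 5 concludes.

## 2 Multistage stochastic optimization problems

### 2.1 Setting

Let $\mathcal N$ be a finite tree with root $0$ and set of leaves $\mathcal L$, every leaf being $T\ge1$ edges from the root. Put $\mathcal N_*=\mathcal N\setminus\{0\}$. We write $n-$ for the parent of $n$, $n+$ for its set of children, and $\tau(n)$ for the number of stages remaining at $n$. Thus $\tau(0)=T$, and $\tau(m)=\tau(n)-1$ for $m\in n+$. The node probabilities are positive, with $p(0)=1$ and $p(n)=\sum_{m\in n+}p(m)$ for $n\notin\mathcal L$. We abbreviate
$$
\mathbb E_n[a_m]=\sum_{m\in n+}\frac{p(m)}{p(n)}\,a_m .
$$

The states at node $n$ form a compact set $X_n\subset\mathbb R^N$, with $X_0=\{\bar x\}$. On passing from a state $x\in X_n$ to a child $m$, one chooses $u$ in a nonempty set $U_m(x)$, earns $r_m(x,u)$, and reaches $f_m(x,u)\in X_m$. A terminal reward $R$ is earned at the leaves. For a family $W=(W_m)$ of functions, define
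$$
\mathcal B_nW(x)=\mathbb E_n\Big[\sup_{u\in U_m(x)}\{r_m(x,u)+W_m(f_m(x,u))\}\Big].
$$
The Bellman functions are given by
$$
V_n=R\quad(n\in\mathcal L),\qquad V_n=\mathcal B_nV\quad(n\notin\mathcal L).
$$
They are assumed to be real-valued and bounded above by a constant $\bar V$.

Vector inequalities are componentwise, and $\mathbf 1$ is the vector of ones. As in [9], we assume that there are $\delta>0$ and $\varepsilon\ge0$ such that
$$
V_m(y)\le V_m(x)+\varepsilon\quad\text{for all } m\in\mathcal N_*\text{ and } x,y\in X_m\text{ with } y\le x+\delta\mathbf 1. \tag{1}
$$

*Remark 1* If the $V_m$ are continuous and nondecreasing, then for every $\varepsilon>0$ some $\delta$ satisfies (1). Otherwise, at some node $m$, there would be points $y^j\le x^j+\mathbf 1/j$ with $V_m(y^j)>V_m(x^j)+\varepsilon$. A convergent subsequence would give $y\le x$ and $V_m(y)\ge V_m(x)+\varepsilon$, which is impossible.

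### 2.2 Sampled MIDAS algorithm

At the start of iteration $k$, node $n$ holds a set $\Omega_n^k$ of pairs $(x,q)$, which we call *cuts*. They define the step function
$$
Q_n^k(y)=\min\{q:\ (x,q)\in\Omega_n^k,\ y<x+\delta\mathbf 1\}, \tag{2}
$$
with $Q_n^k(y)=\bar V$ if no cut qualifies. The following is Algorithm 4 of [9]. We assume that the maxima it computes are attained, so that it is well defined.

---

**Algorithm 1** Sampled MIDAS

Start with $\Omega_n^1=\emptyset$ for all $n$. For $k=1,2,\dots$:

1. *Forward pass.* Put $n=0$ and $x_0^k=\bar x$. Until $n$ is a leaf:
   - (a) draw a child $m\in n+$;
   - (b) choose $u_m^k\in U_m(x_n^k)$ maximizing $r_m(x_n^k,u)+Q_m^k(f_m(x_n^k,u))$, and put $y=f_m(x_n^k,u_m^k)$;
   - (c) if some state $x$ stored in $\Omega_m^k$ has $\|x-y\|_\infty<\delta$, let $x_m^k$ be such a state, and otherwise let $x_m^k=y$;
   - (d) replace $n$ by $m$.
2. *Backward pass.* Nodes off the sampled path keep their cuts. At each node $n$ of the path, from the leaf to the root, put $\Omega_n^{k+1}=\Omega_n^k\cup\{(x_n^k,q_n^k)\}$, where
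$$
q_n^k=R(x_n^k)\quad(n\in\mathcal L),\qquad q_n^k=\mathcal B_nQ^{k+1}(x_n^k)\quad(n\notin\mathcal L).
$$

---

The *Forward Pass Sampling Property* (FPSP) of [8,9] requires that, almost surely, every node is visited infinitely often.

An iteration visits only one path, so we must say what the policy of the algorithm is. If iteration $k$ visits $m$, call $(x_{m-}^k,u_m^k,x_m^k)$ its *move* at $m$. An *$H$-policy* assigns states $x_n$ and decisions $u_m$ to the whole tree, with $x_0=\bar x$, so that each $(x_{m-},u_m,x_m)$ is the move at $m$ in some iteration $k\ge H$. As in [9], its states form a *pseudo trajectory*, which includes the replacements made in step 1(c).

We say that ties are broken *consistently* if two iterations that enter $m$ from the same state, with the same cuts at $m$, make the same move. This convention is implicit in [9], where equation (62) rests on later forward passes returning to the same points. We return to it in section 4.

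## 3 Convergence

### 3.1 The convergence theorem

**Lemma 1** *Suppose (1) holds. In every run of Algorithm 1 and at every node $n$, the set $\Omega_n=\bigcup_k\Omega_n^k$ is finite, and*
$$
q\ge V_n(x)-\tau(n)\varepsilon\quad\text{for all }(x,q)\in\Omega_n. \tag{3}
$$

*Proof* By step 1(c), distinct states stored at $n$ are at least $\delta$ apart. Since $X_n$ is compact, there are finitely many of them. At a leaf $q=R(x)=V_n(x)$, so the lemma holds there.

Suppose it holds at the children $m$ of $n$. A cut at $n$ has $q=\mathcal B_nQ^{k+1}(x)$ for some $k$. It is therefore determined by $x$ and the subsets $\Omega_m^{k+1}$ of the finite sets $\Omega_m$, so $\Omega_n$ is finite. Moreover, $Q_m^{k+1}(y)$ is either $\bar V\ge V_m(y)$ or the value $q'$ of a cut $(x',q')\in\Omega_m$ with $y<x'+\delta\mathbf 1$. In the latter case, (3) at $m$ and (1) give
$$
q'\ge V_m(x')-\tau(m)\varepsilon\ge V_m(y)-\tau(n)\varepsilon .
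$$
Thus $Q_m^{k+1}\ge V_m-\tau(n)\varepsilon$ on $X_m$, and applying $\mathcal B_n$ gives (3) at $n$. $\square$

**Theorem 1** *Suppose (1) holds.*

*(i) In every run of Algorithm 1 there is a finite $H$ such that $\Omega_n^k=\Omega_n^H$, and hence $Q_n^k=Q_n^H$, for all $n$ and all $k\ge H$.*

*(ii) For any such $H$, every $H$-policy satisfies*
$$
V_0(\bar x)\le\sum_{m\in\mathcal N_*}p(m)\,r_m(x_{m-},u_m)+\sum_{n\in\mathcal L}p(n)R(x_n)+T\varepsilon, \tag{4}
$$
$$
\sum_{m\in0+}p(m)\big(r_m(\bar x,u_m)+V_m(f_m(\bar x,u_m))\big)\ge V_0(\bar x)-2T\varepsilon. \tag{5}
$$

*(iii) If FPSP holds and ties are broken consistently, then almost surely there is exactly one $H$-policy, and every iteration $k\ge H$ follows it.*

*Proof* (i) The sets $\Omega_n^k$ increase with $k$, and their unions are finite by Lemma 1.

(ii) Write $Q=Q^H$, $\rho_m=r_m(x_{m-},u_m)$ and $y_m=f_m(x_{m-},u_m)$. Define the computed value $q_n$ and the reward $J_n$ of the policy by $q_n=J_n=R(x_n)$ at the leaves, and elsewhere by
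$$
q_n=\mathcal B_nQ(x_n),\qquad J_n=\mathbb E_n[\rho_m+J_m].
$$
Some iteration $k\ge H$ visits $n$ in state $x_n$ and stores $(x_n,q_n)$, so this cut belongs to $\Omega_n^H$. Since $\|x_m-y_m\|_\infty<\delta$, (2) and (1) give
$$
Q_m(y_m)\le q_m,\qquad V_m(x_m)\le V_m(y_m)+\varepsilon. \tag{6}
$$

We claim that $q_n\le J_n\le V_n(x_n)+\tau(n)\varepsilon$ at every node. At a leaf the three quantities are equal. If the claim holds at the children of $n$, then
$$
\begin{aligned}
q_n&=\mathbb E_n[\rho_m+Q_m(y_m)] &&\text{by step 1(b)}\\
&\le\mathbb E_n[\rho_m+J_m]=J_n &&\text{by (6) and } q_m\le J_m\\
&\le\mathbb E_n[\rho_m+V_m(y_m)]+\tau(n)\varepsilon &&\text{by } J_m\le V_m(x_m)+\tau(m)\varepsilon\text{ and (6)}\\
&\le V_n(x_n)+\tau(n)\varepsilon &&\text{since } V_n=\mathcal B_nV,
\end{aligned}
$$
which proves the claim. At the root, (3) and the first three lines of this chain read
$$
V_0(\bar x)-T\varepsilon\;\le\;q_0\;\le\;J_0\;\le\;\mathbb E_0[\rho_m+V_m(y_m)]+T\varepsilon. \tag{7}
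$$
Expanding its recursion shows that $J_0$ is the total of the two sums in (4). Comparing the first term of (7) with the third gives (4), and comparing it with the last gives (5).

(iii) From iteration $H$ on, the cuts are fixed and every pass starts at $\bar x$. By consistency and induction down the tree, all these iterations that visit $m$ make the same move there. By FPSP, almost surely every $m$ is visited by at least one of them. $\square$

*Remark 2* (i) Theorem 1 yields the three assertions of [9, Theorem 5], where the leaves have depth $d_{\mathcal L}=T+1$. Inequality (5) is (69) there, and (4) is (68) with $T\varepsilon$ in place of $(T+1)\varepsilon$. We count stage rewards at the leaves, as the Bellman recursion of [9] does. The displayed objective and (68) in [9] omit them, which is the case $r_m=0$ for $m\in\mathcal L$.

(ii) The argument giving (7) applies at every node $n\notin\mathcal L$. So the decisions taken from $x_n$ are $2\tau(n)\varepsilon$-optimal for the subproblem starting there.

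(iii) The proof is unchanged if (2) is capped at $\bar V$, as in the Appendix of [9]. It also applies to stagewise independent problems in which nodes of equal depth share their cuts. The induction in Lemma 1 then runs over the depth.

### 3.2 Multistage stochastic integer programming

We also recover [9, Theorem 6].

**Corollary 1** *Suppose that $X_m\subset\mathbb Z^N$ and $V_m$ is nondecreasing for all $m\in\mathcal N_*$, and let $0<\delta<1$. If FPSP holds and ties are broken consistently, then almost surely Algorithm 1 follows a feasible and optimal policy after finitely many iterations.*

*Proof* For integer vectors, $y\le x+\delta\mathbf 1$ implies $y\le x$, so (1) holds with $\varepsilon=0$. Step 1(c) never changes a state, so the policy of Theorem 1(iii) is feasible. By (4) it is optimal. $\square$

## 4 Ties in the forward pass

Parts (i) and (ii) of Theorem 1 hold however ties are broken. Consistency serves only to produce a policy. Conventions of this kind are familiar for SDDP-type methods (see e.g. [10, Theorem 3]). The following example shows that [9, Theorem 5] must be read with some such convention.

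*Example 1* Let $T=2$, with all stage rewards zero. The root has one child $a$, which has two equally likely children $b_1,b_2$. At $a$ the decision is the new state $x\in\{0,1\}^2$. At $b_i$ there is no choice, the state becomes $(x_i,0)$, and the terminal reward is its first coordinate. Then $V_a(x)=(x_1+x_2)/2$ and $V_0(\bar x)=1$. Take $\bar V=1$ and $\delta=1/2$, so that (1) holds for every $\varepsilon\ge0$.

Let odd iterations choose $(1,0)$ and visit $b_1$, and let even iterations choose $(0,1)$ and visit $b_2$. Every cut has value $1$, so every $Q_n^k$ is identically $1$ and these choices are maximizers. FPSP holds. Yet each first-stage decision taken is worth $1/2$, which violates (5) when $\varepsilon<1/8$.

Here the choice among maximizers is synchronized with the next outcome. Independent sampling rules this out.

**Proposition 1** *Suppose (1) holds, and step 1(a) draws each child $m$ with a fixed probability $\pi_m>0$, independently of all earlier draws and choices. Then, however ties are broken, almost surely $H$ can be chosen in Theorem 1(i) so that the moves of each iteration $k\ge H$ extend to an $H$-policy. This policy satisfies (4) and (5).*

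*Proof* Number the states stored at each node in order of appearance. Fix a node $n$, a child $m$, and integers $i,j$. The probability that the $j$th state of $n$ receives its visits $i+1,\dots,i+\ell$, and that $m$ is drawn at none of them, is at most $(1-\pi_m)^\ell$. Let $\ell\to\infty$ and take a countable union over $n,m,i,j$. Almost surely, each child is drawn infinitely often from every state that is visited infinitely often.

Only finitely many states are stored, so we can enlarge $H$ until every state visited from iteration $H$ on is visited infinitely often. From each such state there is then a move to every child in some iteration $k\ge H$. Starting with the path of the given iteration, add such moves down the tree until every node has one. The result is an $H$-policy, and Theorem 1(ii) applies. $\square$

## 5 Conclusion

Under the approximate nondecreasing condition (1), the convergence theorem for MIDAS follows from the single chain (7). The chain also explains the constant $2T\varepsilon$. Extending a cut to nearby states loses at most $\varepsilon$ per stage, and replacing a trial state by a stored one gains at most $\varepsilon$ per stage. Sampling enters only in showing that the moves of the algorithm form a policy. For this it suffices to have FPSP with consistent tie-breaking, or independent sampling with arbitrary tie-breaking.
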